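# One Facilitator Bit Achieves the Shannon Capacity Region of the Binary Adder Channel with Zero Error

Claude

*Autonomous unpublished manuscript*

**Abstract.** The zero-error capacity region of the two-user binary adder channel is unknown, and is strictly smaller than its Shannon region. We show that the gap disappears if a facilitator who sees both messages sends a single bit, for the whole block, to one of the users. The bit only tells that user whether to complement its codeword. When the users also have a common message, every point of the Shannon region is attained with zero error using a number of facilitator bits that depends on the point but not on the block length. Seventeen bits suffice for the maximal sum of rates. Without a facilitator, the zero-error sum is strictly below the Shannon sum at every common rate up to and including the rate at which the latter reaches $\log 3$.

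## I. Introduction

In the binary adder channel two users send bits $X_1$ and $X_2$, and the receiver observes the integer $Y=X_1+X_2$. With vanishing average error probability, the achievable rates are those in the pentagon

$$R_1\le 1,\qquad R_2\le 1,\qquad R_1+R_2\le \tfrac32. \tag{1}$$

Logarithms are in base 2. Codebooks $\mathcal C_1,\mathcal C_2\subseteq\{0,1\}^n$ form a *zero-error pair* if the sums $\mathbf a+\mathbf b$, with $\mathbf a\in\mathcal C_1$ and $\mathbf b\in\mathcal C_2$, are all distinct.

Zero-error pairs do not attain (1). At $R_1=1$, Urbanke and Li [1] proved $R_2<0.4922$, Ordentlich and Shayevitz [2] lowered this to about $0.48$, and Austrin et al. [3] lowered it to $0.4228$. The rate $R_2=0.2563$ is achievable there [4]. Whether the sum rate $\frac32$ is achievable was left open in [2]. Zhang [5] recently showed that it is not, and Yu [6] placed the zero-error sum capacity between $1.3186$ and $1.4801$. We ask how much coordination between the users is needed to recover this loss.

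We use the cooperation facilitator of Noorzad et al. [7]. Let the messages be $w=(w_0,w_1,w_2)\in[M_0]\times[M_1]\times[M_2]$, where user $i$ knows $(w_0,w_i)$. In a *$K$-assisted code*, the facilitator computes a symbol $\sigma(w)\in[K]$, and the codeword of user $i$ is a function of $(w_0,w_i,\sigma(w))$. The receiver sees only the sum of the two codewords, and this sum must determine $w$.

A triplet $(r_0,r_1,r_2)$ is *$K$-admissible* if such codes exist with $K$ fixed, $n\to\infty$, and $\liminf\frac1n\log M_\ell\ge r_\ell$ for each $\ell$. For each $K$ these triplets form a closed set. Rate pairs $(R_1,R_2)$ refer to the case $M_0=1$, and *admissible* means 1-admissible.

A facilitator of negligible rate is known to equate the maximal-error and average-error sum capacities of a multiple access channel [8]. The work closest to ours is that of Langberg and Effros [9] on Dueck's contraction channel. There, one facilitator bit toggles a codeword so that the output has few preimages. About $\log(8/\delta)$ further bits, sent to the receiver, then resolve the remaining list, where $\delta$ is the back-off in rate. Six bits are shown in [10] to give a strict gain for that channel. We borrow the toggle from [9], but use the same bit to resolve the list as well. Our main result is the following.

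**Theorem 1.** *Let $0<\lambda<1$, and let $n$ be large enough in terms of $\lambda$. If $M_1,M_2\le\lambda2^n$ and $M_1M_2\le\lambda 2^{3n/2}$, then there are codebooks $\mathcal C_1,\mathcal C_2\subseteq\{0,1\}^{n+1}$ of sizes $M_1,M_2$ and a function $\sigma:\mathcal C_1\times\mathcal C_2\to\{0,1\}$ for which the vectors*

$$\mathbf a+\big(\mathbf b\oplus\sigma(\mathbf a,\mathbf b)\mathbf 1\big),\qquad \mathbf a\in\mathcal C_1,\ \mathbf b\in\mathcal C_2,$$

*are all distinct. For every $K\ge2$, the $K$-admissible rate pairs are exactly those in (1).*

The outer bounds in [2], [5], [6] pass through the channel with a common message, where they replace zero error by vanishing error. The Shannon region of that channel [11] is the compact set of triplets satisfying

$$\begin{aligned} r_1&\le H(X_1|U), & r_1+r_2&\le H(Y|U),\\ r_2&\le H(X_2|U), & r_0+r_1+r_2&\le H(Y)\end{aligned}\tag{2}$$

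for some distribution $P_UP_{X_1|U}P_{X_2|U}$ with $U$ finite. Let $h$ be the binary entropy function, and put

$$L(\eta)=h(\eta)+1-\eta,\qquad J(\eta)=2h\Big(\tfrac{1-\sqrt{1-2\eta}}2\Big)-\eta .$$

By [2, Lemma 4], the largest value of $r_0+r_1+r_2$ in (2) at common rate $r_0$ is

$$S(r_0)=\max_{0\le\eta\le1/2}\min\{L(\eta),\,J(\eta)+r_0\}.$$

It reaches $\log 3$ at $r^*=\log3-J(\frac13)\approx0.4303$. For $0\le r_0\le r^*$ we have $S(r_0)=L(\eta)$, where $\eta\in[\frac13,\frac12]$ is the unique solution of

$$L(\eta)=J(\eta)+r_0. \tag{3}$$

**Theorem 2.** *A triplet is $K$-admissible for some finite $K$, which may depend on the triplet, if and only if it lies in the region (2). For all $0\le r_0\le r^*$, the sum $S(r_0)$ is attained with $K=2^{17}$.*

**Theorem 3.** *Every admissible triplet with $r_0\le r^*$ satisfies $r_0+r_1+r_2<S(r_0)$. In particular, the least common rate at which the sum $\log 3$ is admissible is strictly larger than $r^*$.*

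The case $r_0=0$ of Theorem 3 is due to Zhang [5]. The unassisted zero-error region remains unknown, and we do not improve the numerical bounds on it.

## II. Proof of Theorem 1

We prove the existence statement here. It shows that every pair in (1) is 2-admissible. The converse is a special case of Section III-B.

### A. Motivation

Let $E$ be the set of coordinates where $\mathbf a$ and $\mathbf b$ differ, and write $\mathbf a(E)$ for the restriction of $\mathbf a$ to $E$. As van Tilborg observed [12], knowing $\mathbf a+\mathbf b$ is the same as knowing $E$ and $\mathbf a(\overline E)$. If $\mathbf b$ is complemented, the receiver learns $E$ and $\mathbf a(E)$ instead.

The obvious rule is to reveal the longer part of $\mathbf a$. With random codebooks near capacity, this makes collisions rare but does not eliminate them. We instead choose the bits of all pairs jointly, as in cuckoo hashing [13]. What matters then is the product of the numbers of possible values of the two parts, which is $2^n$ for every $E$.

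### B. Codeword Pairs as Edges

For $E\subseteq[n]$, let $G_E$ be the bipartite graph with disjoint sides $\{0,1\}^E$ and $\{0,1\}^{\overline E}$, defined as follows. Each pair $(\mathbf a,\mathbf b)\in\mathcal C_1\times\mathcal C_2$ that differs exactly on $E$ contributes the edge joining $\mathbf a(E)$ to $\mathbf a(\overline E)$. This edge and $E$ determine the pair.

A *bicycle* is a path $v_1,\dots,v_k$ together with two further edges, one joining $v_1$ to a vertex of the path and the other joining $v_k$ to a vertex of the path.

**Lemma 1.** *Suppose no $G_E$ contains a bicycle. After a zero is appended to every codeword, a function $\sigma$ as in Theorem 1 exists.*

*Proof.* A connected graph with more edges than vertices contains either two cycles joined by a path, possibly of length zero, or three internally disjoint paths with common ends. Each of these is a bicycle. Hence every component of $G_E$ is a tree or has exactly one cycle.

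Orient each tree away from a root. In the other components, orient the cycle cyclically and the remaining edges away from it. No vertex is then the head of two edges.

Set $\sigma(\mathbf a,\mathbf b)=0$ if the head of the corresponding edge is $\mathbf a(\overline E)$, and $\sigma(\mathbf a,\mathbf b)=1$ if it is $\mathbf a(E)$. The last output coordinate equals $\sigma$. Given $\sigma$, the first $n$ coordinates reveal $E$ and the head of the edge, and these determine the pair. ∎

### C. Counting Bicycles

The next count is the usual one for subcritical random graphs [14, Ch. 5], summed over all $E$.

**Lemma 2.** *Place each vector of $\{0,1\}^n$ in $\mathcal C_i$ with probability $\alpha_i$, with all choices independent. If $\alpha_1\alpha_2=\mu2^{-n/2}$ with $\mu<1$, then the expected total number of bicycles in the graphs $G_E$ is at most $C_\mu(3/2)^n$, where $C_\mu$ depends only on $\mu$.*

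*Proof.* Fix $E$. The possible edge indexed by $\mathbf a$ is present exactly when $\mathbf a\in\mathcal C_1$ and $\mathbf a\oplus\mathbf 1_E\in\mathcal C_2$. These events are independent for different $\mathbf a$, and each has probability $\mu2^{-n/2}$.

The sizes of the two sides have product $2^n$. Let $N_E$ be the larger size. A path alternates between the sides, so there are at most $2N_E2^{n(k-1)/2}$ possible paths on $k$ vertices. There are at most $k^2$ choices for the two further edges, and the resulting bicycle has $k+1$ edges. The expected number of bicycles in $G_E$ is therefore at most

$$\sum_{k\ge1}2k^2N_E\,2^{n(k-1)/2}\big(\mu2^{-n/2}\big)^{k+1}=2N_E2^{-n}\sum_{k\ge1}k^2\mu^{k+1}.$$

Finally,

$$\sum_EN_E2^{-n}\le\sum_E\big(2^{-|E|}+2^{-|\overline E|}\big)=2(3/2)^n. \qquad ∎$$

### D. Putting it Together

Let $\mu=\lambda^{1/3}$. The numbers $M_i2^{-n}/\mu$ are at most 1, and their product is at most $\mu2^{-n/2}$. We can therefore increase them to numbers $\alpha_1,\alpha_2\le1$ with $\alpha_1\alpha_2=\mu2^{-n/2}$. Draw the codebooks as in Lemma 2.

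Both expected sizes $\alpha_i2^n$ are at least $\mu2^{n/2}$, and the larger one is at least $\sqrt\mu\,2^{3n/4}$. By Chebyshev's and Markov's inequalities, with probability tending to one we have $|\mathcal C_i|\ge(1-o(1))\alpha_i2^n$ for both $i$, and there are at most $n(3/2)^n$ bicycles.

For each bicycle, choose one of its edges and delete the corresponding word from the codebook of larger expected size. Since $3/2<2^{3/4}$, only a vanishing fraction of that codebook is deleted. The remaining sizes are at least $(1-o(1))M_i/\mu\ge M_i$, and no bicycle remains. Discard the surplus words and apply Lemma 1. ∎

## III. Proof of Theorem 2

### A. Motivation

Given $U$, the inputs in (2) are generally biased, so complementing a codeword changes its distribution. We need a substitute: a bounded number of alternative codewords, each with the right distribution, such that for any two messages some alternative has no more disagreements than usual.

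For a rational bias one can take cyclic shifts of a fixed pattern in each coordinate. Approximating an irrational bias in this way would make $K$ grow as the rates approach the boundary. The following lemma avoids the approximation. It is proved in Section IV.

**Lemma 3.** *Let $p,q\in(0,1)$, let $m\ge1/\min\{p,1-p,q,1-q\}$ be an integer, and put $k=4m^2$. For every $n$ there are random families $(\mathbf a^j)_{j\in[k]}$ and $(\mathbf b^j)_{j\in[k]}$ of words in $\{0,1\}^n$ with the following properties.*

1. *Each $\mathbf a^j$ is i.i.d. $\mathrm{Bern}(p)$, and each $\mathbf b^j$ is i.i.d. $\mathrm{Bern}(q)$.*
2. *For every realization of the first family and every realization of the second, some $j$ satisfies $\langle\mathbf a^j,\mathbf b^j\rangle\ge npq-C\sqrt n$, where $C$ depends only on $m$.*

This will give decoding into lists of bounded size. That size grows near the boundary of (2), so the facilitator cannot afford to name a position in the list. We resolve the lists using a fixed number of independent copies of the code and Hall's theorem.

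### B. The Converse

We use Dueck's wringing argument [15], as is done in [10]. Take a $K$-assisted code with independent uniform messages $W_0,W_1,W_2$, and let $T=(W_0,\sigma)$. Then $I(X_1^n;X_2^n|T)\le I(W_1;W_2|T)\le\log K$.

Fix $\varepsilon>0$. As long as some coordinate $i$ has $I(X_{1i};X_{2i}|T)>\varepsilon$, append $(X_{1i},X_{2i})$ to $T$. By the chain rule, each step lowers $I(X_1^n;X_2^n|T)$ by at least $\varepsilon$. The process therefore stops after at most $(\log K)/\varepsilon$ steps, and $H(T|W_0)=O(1)$.

Since the output determines the messages,

$$\log M_\ell\le\sum_iH(X_{\ell i}|T)+O(1)\quad(\ell=1,2),$$

$$\log M_1M_2\le\sum_iH(Y_i|T)+O(1),\qquad \log M_0M_1M_2\le\sum_iH(Y_i).$$

Let $U$ consist of $T$ and a uniformly random coordinate. The inequalities (2) then hold up to $o(1)$ for a distribution with $I(X_1;X_2|U)\le\varepsilon$. By Pinsker's inequality, replacing $P_{X_1X_2|U}$ with the product of its marginals changes the four entropies by amounts that vanish with $\varepsilon$. Hence every $K$-admissible triplet lies in (2). Independent bits satisfy $H(X_1+X_2)\le\frac32$, so the converse in Theorem 1 also follows.

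### C. Random Codebooks with Short Lists

Fix a triplet and a distribution satisfying (2), with every letter $u\in\mathcal U$ having positive probability. If $r_1=r_2=0$, the users can jointly produce any ternary word and $K=1$ suffices. Assume otherwise, and let $\eta=\Pr(X_1\ne X_2)$. We may assume that

$$P_Y=\big(\tfrac{1-\eta}2,\ \eta,\ \tfrac{1-\eta}2\big),\qquad\eta\ge\tfrac13. \tag{4}$$

To see this, add one fair bit modulo 2 to both inputs and include it in $U$. This preserves the conditional entropies and raises $H(Y)$ to $L(\eta)$. If $\eta<\frac13$, mix in a new letter with uniform inputs until $\eta=\frac13$. None of the four entropies decreases.

Write $p_u=\Pr(X_1=1|U=u)$ and $q_u=\Pr(X_2=1|U=u)$. Call $u$ *degenerate* if $p_u$ or $q_u$ lies in $\{0,1\}$. Choose one $m$ that satisfies the hypothesis of Lemma 3 for all other letters, and set

$$k=4m^2,\qquad c=\min_{i\in\{1,2\}:\,r_i>0}H(X_i|U),\qquad D=\Big\lfloor\frac{4\log3}c\Big\rfloor+1,\qquad K=Dk^{|\mathcal U|}. \tag{5}$$

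Now let $\delta>0$ be smaller than every nonzero $r_\ell$. Note that $K$ does not depend on $\delta$. Put $M_\ell=\lfloor2^{n(r_\ell-\delta)}\rfloor$ if $r_\ell>0$, and $M_\ell=1$ otherwise. Call $(w_0,w_1)$ the *row* of $w$, and $(w_0,w_2)$ its *column*.

For each $w_0$, draw $\mathbf u(w_0)$ independently and uniformly among the words in which each letter $u$ occurs $n_u$ times, where the $n_u=nP_U(u)+O(1)$ are fixed.

For each $d\in[D]$, each row and each letter $u$, independently draw the first family of Lemma 3 with parameters $(p_u,q_u)$, on the positions where $\mathbf u(w_0)$ equals $u$. For a degenerate letter, use $k$ identical copies of an i.i.d. word. A choice $\mathbf j=(j_u)\in[k]^{\mathcal U}$ assembles these pieces into a word of length $n$. Treat the columns in the same way, using the second family.

Each row and column thus has one word in each of the $K$ *layers* $(d,\mathbf j)$. The *output* of $w$ in a layer is the sum of its row word and its column word.

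For each row or column and each $d$, condition the draw on all its pieces having weights within $n^{2/3}$ of their means. This event has probability at least $\frac12$ for large $n$. Consequently, given $\mathbf u(w_0)$, a word of user $i$ in a fixed layer takes any given value with probability at most twice its probability under $P^n_{X_i|U}$, and at most

$$2^{-n(H(X_i|U)-o(1))}. \tag{6}$$

Call an output $\mathbf y$ of $w$ *regular* if

$$P^n_{Y|U}(\mathbf y|\mathbf u(w_0))\le2^{-n(H(Y|U)-\delta/2)},\qquad P^n_Y(\mathbf y)\le2^{-n(H(Y)-\delta/2)}. \tag{7}$$

**Lemma 4.** *For large $n$, every $w$ and $d$ have an index $\mathbf j_d(w)$ such that the output of $w$ in layer $(d,\mathbf j_d(w))$ is regular.*

*Proof.* For each nondegenerate $u$, choose $j_u$ by Lemma 3. On the positions of $u$, the entries of $\mathbf y$ sum to $n_u(p_u+q_u)+o(n)$. At most $n_u\Pr(Y=1|U=u)+o(n)$ of them equal 1, because the distance between two words is the sum of their weights minus twice their inner product. Both statements also hold for a degenerate letter, with any $j_u$.

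For nondegenerate $u$, write $P_y=P_{Y|U}(y|u)$. The function $-\log P_y$ is an affine function of $y$ minus $\gamma\,\mathbb 1[y=1]$, where $\gamma=\log(P_1/\sqrt{P_0P_2})$. Independence of the inputs gives $P_1\ge2\sqrt{P_0P_2}$, so $\gamma>0$. Hence the sum of $-\log P_{y_i}$ over these positions is at least $n_uH(Y|U=u)-o(n)$. For a degenerate letter one input is constant, and the same bound follows from the weight of the other. This proves the first inequality in (7).

In total, at most $\eta n+o(n)$ entries of $\mathbf y$ equal 1. By (4), $P_Y^n(\mathbf y)$ is a nondecreasing function of this number. This proves the second inequality. ∎

**Lemma 5.** *Let $t=\lceil12/\delta\rceil$. With probability tending to one, the following hold in every layer.*

1. *Fewer than $t$ rows with the same $w_0$ share a word, and likewise for columns.*
2. *Each $\mathbf y$ is the regular output of fewer than $2t^3$ messages.*

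*Proof.* Fix a layer. The first claim is trivial for rows if $M_1=1$. Otherwise, by (6), it fails with probability at most $M_02^n2^{-nt(\delta-o(1))}$, which tends to zero. Columns are handled in the same way.

Next fix $\mathbf y$, and consider $t$ messages with distinct values of $w_0$. Their outputs are independent. Each equals $\mathbf y$ with probability at most $\mathrm{poly}(n)P_Y^n(\mathbf y)$, where the polynomial accounts for the fixed composition of $\mathbf u$. By (2) and (7), the probability that $\mathbf y$ is the regular output of some such $t$ messages is at most $2^{-nt(\delta/2-o(1))}$.

Now consider $t$ messages with the same $w_0$, distinct rows and distinct columns. Given $\mathbf u(w_0)$, their outputs are independent, and each equals $\mathbf y$ with probability at most $4P^n_{Y|U}(\mathbf y|\mathbf u(w_0))$. The corresponding probability is therefore at most $M_02^{-nt(\delta/2-o(1))}$.

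Since $M_0\le3^n$, a union bound over the $3^n$ values of $\mathbf y$ excludes both configurations. The messages with regular output $\mathbf y$ then involve fewer than $t$ values of $w_0$. For each value they form a bipartite graph on rows and columns with no matching of size $t$. Its degrees are below $t$ by the first claim, because the output and one input determine the other input. Such a graph has fewer than $2t^2$ edges. ∎

### D. Excluding Small Obstructions

Call a nonempty set $\mathcal S$ of messages *blocked* if, for every $w\in\mathcal S$ and every $d\in[D]$, some $w'\in\mathcal S$ with a different row and a different column has the same output as $w$ in some layer $(d,\mathbf j)$.

**Lemma 6.** *For every fixed $s$, with probability tending to one there is no blocked set of size at most $s$.*

*Proof.* Fix $\mathcal S$ with $|\mathcal S|\le s$. For each $(w,d)$, fix the partner $w'$ and the index $\mathbf j$. The number of such choices is bounded independently of $n$.

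By symmetry, suppose that $\mathcal S$ meets $v$ columns and at most $v$ rows, and that $r_2>0$. The last assumption is legitimate: if $r_2=0$, there is one column for each $w_0$, so the rows are at least as numerous and we can exchange the users.

Condition on the words $\mathbf u(w_0)$ and on all row words. For a fixed $d$, join the column of each $w$ to the column of its partner. This graph has no loops and no isolated vertices, so it has a spanning forest with at least $v/2$ edges.

Reveal the column families from the roots outward. At each non-root column, the equality of outputs along the edge to its parent prescribes one of its words. By (6), all the equalities for this $d$ hold with probability at most $2^{-n(c-o(1))v/2}$. The draws for different $d$ are conditionally independent.

There are at most $3^n$ rows and $3^n$ columns in all, so there are $O(3^{2nv})$ sets $\mathcal S$ with this value of $v$. By (5), $Dc/2>2\log3$, and the union bound tends to zero. ∎

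### E. Putting it Together

Let $s=\lceil(1+2/\delta)^3\rceil$, and fix codebooks satisfying Lemmas 5 and 6. Join two distinct messages $w,w'$ if, for some $d$, we have $\mathbf j_d(w)=\mathbf j_d(w')$ and their outputs in that layer agree. The resulting graph $\Gamma$ has maximum degree at most $\Delta=2Dt^3$.

We attach a label to each message. First, by Lemma 5, the rows can be colored with a bounded number of colors so that rows with the same $w_0$ that share a word in some layer get different colors. Color the columns similarly. Second, hash each of $w_0,w_1,w_2$ to $\lceil\delta n\rceil$ bits, using independent uniformly random functions. The *label* of $w$ consists of its two colors and its three hash values.

There are at most $3^n\Delta^{2s}$ connected sets of size $s$ in $\Gamma$. Each has at least $s^{1/3}$ distinct values in one of the three message coordinates. Its label is therefore constant with probability at most $2^{-\delta n(s^{1/3}-1)}\le2^{-2n}$. We can thus fix the hash functions so that every connected set with constant label has size less than $s$.

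Give each message $D$ *slots*. Slot $d$ consists of the layer $(d,\mathbf j_d(w))$, the output of $w$ in that layer, and the label of $w$. We claim that the messages can be assigned distinct slots.

If not, Hall's theorem gives a minimal set $\mathcal S$ having fewer than $|\mathcal S|$ slots in total. By minimality, $\mathcal S$ is connected through shared slots. Moreover, each of its slots belongs to at least two members, since otherwise we could remove the only owner. Hence $\mathcal S$ is connected in $\Gamma$ and has constant label, so $|\mathcal S|<s$.

Two distinct messages sharing a slot cannot have the same column. If they did, their distinct rows would share a word and so would have different colors. Likewise they cannot have the same row. Thus $\mathcal S$ is blocked, contradicting Lemma 6.

The facilitator announces the layer of the assigned slot, and the users send their words in that layer. They then take turns sending the layer and the label, which uses $3\delta n+O(1)$ further coordinates. The receiver learns the slot, and hence $w$. Letting $\delta\to0$ shows that the triplet is $K$-admissible.

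For the last statement of the theorem, take $\eta$ from (3) and put $p=(1-\sqrt{1-2\eta})/2\in[0.2113,\frac12]$. Let $U$ be a fair bit, and let each input be $U$ plus independent $\mathrm{Bern}(p)$ noise modulo 2. This distribution satisfies (4). It also satisfies (2) for the triplet $(r_0,J(\eta)/2,J(\eta)/2)$, whose sum is $S(r_0)$. We can take $m=5$, and $c=h(p)>0.74$ gives $D\le9$. Hence $K\le9\cdot100^2<2^{17}$. ∎

## IV. Proof of Lemma 3

The construction combines randomized rounding with the standard fact that a gradient field on a planar grid is orthogonal to a rotated gradient field, up to boundary terms.

For $v=(v_1,v_2)\in\mathbb Z^2$, let $f(v)$ be $mp(v_1+v_2)$ rounded at random to a neighboring integer, so that its mean is preserved. Let $g(v)$ be $mq(v_2-v_1)$ rounded in the same way. All roundings are independent. With $e_1,e_2$ the unit vectors, define

$$\begin{aligned}\xi_1(v)&=f(v+e_1)-f(v), & \zeta_1(v)&=g(v)-g(v-e_2),\\ \xi_2(v)&=f(v+e_2)-f(v), & \zeta_2(v)&=g(v-e_1)-g(v).\end{aligned}$$

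Each $\xi_i(v)$ is an integer with mean $mp$ and satisfies $|\xi_i(v)-mp|<2$. Since $1\le mp\le m-1$, it lies in $\{0,\dots,m\}$. Likewise $\zeta_i(v)\in\{0,\dots,m\}$ has mean $mq$.

Let $N$ be the largest even integer with $N^2/2\le n$. We claim that for every realization,

$$\sum_{v\in[N]^2}\sum_{i=1}^2\xi_i(v)\zeta_i(v)=2N^2m^2pq+O(N), \tag{8}$$

where the implied constant depends only on $m$.

Write $f=\mathbb Ef+\tilde f$, so that $|\tilde f|<1$. The contribution of $\mathbb Ef$ is $mp\sum_v(\zeta_1(v)+\zeta_2(v))$, which telescopes to $2N^2m^2pq+O(N)$. At an interior point $v$, the coefficient of $\tilde f(v)$ is

$$\zeta_1(v-e_1)-\zeta_1(v)+\zeta_2(v-e_2)-\zeta_2(v),$$

and this vanishes by the definition of $\zeta_1$ and $\zeta_2$. The remaining $O(N)$ points have bounded coefficients. This proves (8).

Given $f$ and $g$, independently draw for each $(i,v)$ a uniform $m$-bit string of weight $\xi_i(v)$ and a uniform $m$-bit string of weight $\zeta_i(v)$. Index the $k=4m^2$ words by

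$$j=(i,\pi,\alpha,\beta)\in\{1,2\}\times\{0,1\}\times[m]\times[m].$$

As $v$ runs over the $N^2/2$ points of $[N]^2$ with $v_1+v_2\equiv\pi\pmod2$, let $\mathbf a^j$ list bit $\alpha$ of the first string at $(i,v)$. Let $\mathbf b^j$ list bit $\beta$ of the second string.

Each bit of $\mathbf a^j$ has mean $p$. Its bits are independent, because the pairs $\{v,v+e_i\}$ are disjoint when $v$ ranges over one parity class. The same reasoning applies to $\mathbf b^j$.

Finally, $\sum_j\langle\mathbf a^j,\mathbf b^j\rangle$ equals the left side of (8). Hence some $j$ has inner product at least $N^2pq/2-O(N)$. Pad the words to length $n$ with independent bits of the appropriate bias. Since $n-N^2/2=O(\sqrt n)$, the lemma follows. ∎

## V. Proof of Theorem 3

We restrict to pairs of codewords that disagree on a fixed set of coordinates, following [2], [5], [6]. In [6], the growth of the distance under this restriction is controlled by counting all ternary outputs. We control it instead with a tail bound for constant-weight subcodes, which remains effective at $\eta=\frac13$.

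### A. An Entropy Bound

With $\tau=\sqrt{1-2\eta}$, we have

$$J'(\eta)=\frac1\tau\log\frac{1+\tau}{1-\tau}-1.$$

Thus $J$ is increasing and strictly concave on $[0,\frac12]$, with $J'(\frac12)=2\log e-1$. Fix $\eta\in[\frac13,\frac12]$, put $p=(1-\tau)/2$, and let $\ell(\theta)=J(\eta)+J'(\eta)(\theta-\eta)$. The following is a tangent form of [6, Lemma 3.1].

**Lemma 7.** *If $X_1,X_2$ are independent bits and $\theta=\Pr(X_1\ne X_2)$, then $H(X_1+X_2)\le\ell(\theta)$. Equality requires that $X_1+X_2$ be $\mathrm{Bin}(2,p)$ or $\mathrm{Bin}(2,1-p)$.*

*Proof.* If $\theta>\frac12$, the entropy is at most $L(\theta)<\frac32\le\ell(\theta)$.

Suppose $\theta\le\frac12$. The probabilities $P_0,P_2$ of the sums 0 and 2 satisfy $P_0+P_2=1-\theta$ and, by independence, $P_0P_2\le\theta^2/4$. For fixed $\theta$, the entropy is strictly increasing in $P_0P_2$. At $P_0P_2=\theta^2/4$ the law is binomial and has entropy $J(\theta)$. Finally $J(\theta)\le\ell(\theta)$, with equality only at $\theta=\eta$. ∎

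### B. Zero-Error Pairs Cannot Attain $J$

**Proposition 1.** *For $\eta\in[\frac13,\frac12]$, there is no sequence of zero-error pairs with $n\to\infty$, with $\log|\mathcal C_1||\mathcal C_2|\ge n(J(\eta)-o(1))$, and with mean distance between $\mathcal C_1$ and $\mathcal C_2$ at most $n(\eta+o(1))$.*

*Proof.* Suppose such a sequence exists. Write $J$ and $J'$ for their values at $\eta$.

*Step 1: constant weights.* Take independent uniform codewords, and let $\theta_i$ be their probability of disagreeing in coordinate $i$. Then

$$\log|\mathcal C_1||\mathcal C_2|\le\sum_iH(Y_i)\le\sum_i\ell(\theta_i)\le n(J+o(1)). \tag{9}$$

The nonnegative gaps $\ell(\theta_i)-H(Y_i)$ therefore sum to $o(n)$. By Lemma 7 and compactness, $\mathbb EY_i$ is within $o(1)$ of $2p$ or $2-2p$ for all but $o(n)$ coordinates.

Complement both codebooks in every coordinate where $\mathbb EY_i>1$. This preserves distances and the zero-error property. The expected total weight of the two codewords is now at most $2pn+o(n)$.

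By Markov's inequality, at least a $1/(2n+1)$ fraction of the pairs have total weight at most one more than its mean. We can therefore pass to constant-weight subcodes whose weights sum to at most $2pn+o(n)$, losing only a polynomial factor in size.

The first two inequalities of (9), applied to these subcodes, show that their mean distance is at least $n(\eta-o(1))$. By Markov's inequality again, at least $2^{n(J-o(1))}$ of their pairs have distance at least $n(\eta-o(1))$.

*Step 2: a tail bound.* Let $Q=\mathrm{Bin}(2,p)$. Then

$$-\log Q(y)=-2\log(1-p)+y\log\tfrac{1-p}p-\mathbb 1[y=1].$$

The sum of a pair at distance $z$ thus has $Q^n$-probability at least $2^{-2nh(p)+z-o(n)}$. These sums are distinct, and $2h(p)=J+\eta$. Hence the number $N_z$ of pairs at distance $z$ satisfies

$$N_z\le2^{n(J+\eta)-z+o(n)}. \tag{10}$$

*Step 3: restriction.* Fix $0<s\le\frac1{12}$ and $\varepsilon>0$. Let $I$ be a uniformly random set of $\lfloor sn\rfloor$ coordinates. Let $\mathcal E_I$ be the set of pairs that disagree everywhere on $I$, and let $\mathcal F_I$ be the subset of those at distance at least $(\eta+\varepsilon)n$.

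A pair at distance $\theta n\ge sn$ belongs to $\mathcal E_I$ with probability $2^{n(\psi(\theta)+o(1))}$, where $\psi(\theta)=\theta h(s/\theta)-h(s)$. For $\theta\ge\frac13$ we have $0<\psi'(\theta)=\log\frac\theta{\theta-s}<\frac12$. Step 1 and (10) now give

$$\mathbb E|\mathcal E_I|\ge2^{n(J+\psi(\eta)-o(1))},\qquad\mathbb E|\mathcal F_I|\le2^{n(J+\psi(\eta)-\varepsilon/2+o(1))}.$$

Choose $I$ for which $|\mathcal E_I|-n|\mathcal F_I|$ is at least its mean. Then $|\mathcal E_I|\ge2^{n(J+\psi(\eta)-o(1))}$, and the mean distance in $\mathcal E_I$ is at most $(\eta+\varepsilon)n+1$. Of this distance, exactly $|I|$ is contributed by $I$.

Draw $(\mathbf a,\mathbf b)$ uniformly from $\mathcal E_I$. Given $\mathbf a(I)$, the two codewords are independent, and their sum outside $I$ determines them. Applying Lemma 7 conditionally, we obtain

$$\log|\mathcal E_I|\le|I|+\sum_{i\notin I}\ell\big(\Pr(a_i\ne b_i)\big)\le n\big[s+(1-s)J+J'(\varepsilon-s(1-\eta))+o(1)\big].$$

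Let $n\to\infty$ and then $\varepsilon\to0$. Divide by $s$ and let $s\to0$. Since $\psi(\eta)/s\to\log\eta$, this yields

$$J(\eta)+(1-\eta)J'(\eta)\le1+\log(1/\eta). \tag{11}$$

By concavity of $J$, the left side of (11) is decreasing in $\eta$. On $[\frac13,\frac38]$ it is at least its value $3-\frac14\log3$ at $\frac38$. This exceeds $1+\log3$, because $2^8>3^5$. On $[\frac38,\frac12]$ it is at least $1+\log e$, which exceeds $1+\log\frac83$. So (11) is false in both cases. ∎

### C. Putting it Together

Suppose an admissible triplet with $r_0\le r^*$ has sum at least $S(r_0)=L(\eta)$, with $\eta$ as in (3). By discarding messages, we may assume that $\frac1n\log M_\ell\to r_\ell$.

Let $\bar\theta n$ be the mean distance between the two transmitted words under uniform messages. Subadditivity of entropy and concavity of $L$ give $\log M_0M_1M_2\le nL(\bar\theta)$. Since $L$ is strictly decreasing on $[\frac13,1]$, it follows that $\bar\theta\le\eta+o(1)$.

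Some value of $w_0$ therefore defines a zero-error pair with mean distance at most $n(\eta+o(1))$. Its sum rate tends to $r_1+r_2\ge L(\eta)-r_0=J(\eta)$, contradicting Proposition 1. The last assertion of the theorem follows because the admissible triplets form a compact set. ∎

## VI. Discussion

The facilitator's bit is useful because it depends on both messages in a way that the users cannot cheaply compute. A deterministic conversation of $o(n)$ bits between them partitions the message pairs into $2^{o(n)}$ rectangles. The largest rectangle is a zero-error pair of the same asymptotic rates, so such a conversation gains nothing.

On the other hand, the scheme of Theorem 1 does not require any signaling. Suppose the users share a nonlocal box that returns fair bits $\sigma_1,\sigma_2$ with $\sigma_1\oplus\sigma_2=\sigma(\mathbf a,\mathbf b)$, in the spirit of [16]. User $i$ complements its word when $\sigma_i=1$, and reports $\sigma_i$ in one extra channel use. If $\sigma_1=1$, the receiver replaces $\mathbf y$ by $\mathbf 2-\mathbf y$. It then holds exactly the vector in Theorem 1. Thus one such box also attains (1) with zero error. Any argument that bounds zero-error pairs away from (1) must use a property of the encoders that fails in the presence of this box.

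We do not know whether a single value of $K$ attains the whole region (2), since the value in (5) grows when an input probability approaches 0 or 1. Nor do we know the least number of bits needed to attain $S(r_0)$ for $0<r_0\le r^*$. By Theorems 2 and 3, it lies between one and seventeen.
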